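# The Complexity of Allocating a Privacy Budget under Optimal Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murtagh and Vadhan (TCC'16) showed that the optimal composition of $k$ differentially private algorithms can be approximated to accuracy $\eta$ in time polynomial in $k$, $1/\eta$ and the privacy parameters. Their motivation was the division of a global privacy budget among many statistics. We show that their theorem does not extend from checking a division to finding a good one. The problem is to maximize a linear function of $\epsilon_1,\dots,\epsilon_k$, each confined to a given interval, so that every composition of $(\epsilon_i,0)$-differentially private algorithms is $(\epsilon_g,\delta_g)$-differentially private. Under basic composition this is fractional knapsack. Under optimal composition, for every fixed $\epsilon_g>0$ and $\delta_g\in(0,1/2]$, it has no fully polynomial approximation scheme unless NP has quasi-polynomial time algorithms, even if the budget may be exceeded by $\eta$. For a fixed budget we give an algorithm whose running time is a polynomial in the input length times $\exp(\exp(O(\sqrt{\log(1/\eta)})))$. The $O$ cannot be replaced by $o$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

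## 1 Introduction

Differential privacy limits how much one person's data can affect the result of an analysis. Two databases are *neighboring* if they differ in at most one row.

**Definition 1.1** ([DMNS06, DKMMN06]). A randomized algorithm $M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[M(D_0)\in S]\le e^\epsilon\Pr[M(D_1)\in S]+\delta$ for all neighboring $D_0,D_1$ and all sets $S$ of outputs.

A curator who releases $k$ statistics fixes a global budget $(\epsilon_g,\delta_g)$ and chooses a parameter $\epsilon_i$ for each statistic. A larger $\epsilon_i$ buys more accuracy, and a composition theorem says which choices are allowed. Throughout this paper the individual algorithms are $(\epsilon_i,0)$-DP.

Basic composition allows any vector with $\sum_i\epsilon_i\le\epsilon_g$. Advanced composition [DRV10], in the form given by Bun and Steinke [BS16], allows any vector with
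$$\tfrac12\sum_i\epsilon_i^2+\sqrt{2\ln(1/\delta_g)\sum_i\epsilon_i^2}\le\epsilon_g .$$
The first region is a simplex and the second is part of a ball. In both cases, maximizing a concave utility is a convex program. Both bounds waste some of the budget, however. Building on Kairouz, Oh, and Viswanath [KOV15], Murtagh and Vadhan found the exact region. For $\vec\epsilon=(\epsilon_1,\dots,\epsilon_k)$ and real $x$, let
$$\delta_{\vec\epsilon}(x)=\frac1{\prod_i(1+e^{\epsilon_i})}\sum_{S\subseteq[k]}\max\Big\{e^{\sum_{i\in S}\epsilon_i}-e^{x}e^{\sum_{i\notin S}\epsilon_i},\,0\Big\}.$$

**Theorem 1.2** (Optimal Composition [MV16]). *Let $\epsilon_g\ge0$ and $\delta_g\in[0,1)$. Every composition of algorithms that are $(\epsilon_1,0),\dots,(\epsilon_k,0)$-DP is $(\epsilon_g,\delta_g)$-DP if and only if $\delta_{\vec\epsilon}(\epsilon_g)\le\delta_g$.*

They write $\mathrm{OptComp}(\vec\epsilon,\delta_g)$ for the least such $\epsilon_g$. They prove that computing it is #P-complete, and that approximating it is easy.

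**Theorem 1.3** (Approximation [MV16]). *In time polynomial in the input length, $\sum_i\epsilon_i$ and $1/\eta$, one can compute $\epsilon^*$ with*
$$\mathrm{OptComp}(\vec\epsilon,\delta_g)\le\epsilon^*\le\mathrm{OptComp}(\vec\epsilon,e^{-\eta/2}\delta_g)+\eta .$$

Numerical accountants have since become faster [GLW21, GKKM22], but they too evaluate a given vector. Murtagh and Vadhan built their algorithm into a tool in which users distribute a budget according to the value they place on each statistic (see also [GHK+16]). We ask whether that distribution can be optimized as efficiently as it can be checked.

**Definition 1.4.** An instance of $\mathrm{OptAlloc}$ consists of rational weights $w_i\ge0$, limits $0\le l_i\le r_i$, and a budget $\epsilon_g\ge0$, $\delta_g\in(0,1/2]$. Its value is
$$\mathrm{OPT}=\max\Big\{\sum_iw_i\epsilon_i\ :\ l_i\le\epsilon_i\le r_i\ \ \forall i,\quad \mathrm{OptComp}(\vec\epsilon,\delta_g)\le\epsilon_g\Big\}.$$
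We are promised that the instance is feasible. For $\eta\in(0,1/2]$, an *$\eta$-approximate solution* is a vector within the limits that satisfies
$$\sum_iw_i\epsilon_i\ge(1-\eta)\,\mathrm{OPT}\qquad\text{and}\qquad \mathrm{OptComp}(\vec\epsilon,e^\eta\delta_g)\le\epsilon_g+\eta .$$

The limits express the least acceptable accuracy and the greatest useful accuracy of each statistic. The definition grants both kinds of slack that appear in Theorem 1.3, together with slack in the utility.

The closest earlier work is the *privacy knapsack* of Tholoniat et al. [TKC+25], who select indivisible tasks under Rényi accounting at a finite list of orders. They obtain a fully polynomial approximation scheme for one budget, and rule one out for two or more budgets unless P = NP. Our problem has one budget and continuous variables, so neither of their sources of hardness is present.

A second relative is chance-constrained knapsack. For hypercontractive item sizes, De [De18] gives a scheme that relaxes the profit and the overflow probability and runs in time $k^{\tilde O(1/\eta^2)}$. We know of no published lower bound for $\mathrm{OptAlloc}$ that survives the slack in Definition 1.4.

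### 1.1 Our Results

Write $N$ for the input length. Let $\mathrm{QP}=\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ and $\mathrm{SUBEXP}=\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$. Our main result is a lower bound.

**Theorem 1.5.** *Fix any rational $\epsilon_g>0$ and $\delta_g\in(0,1/2]$. Suppose that $\eta$-approximate solutions of $\mathrm{OptAlloc}$ with this budget can be found in time $T(N,1/\eta)$, where $T$ is nondecreasing. Then three-dimensional matching on $3n$ elements can be solved in time*
$$2^{O(\log^2n)}\cdot T\big(n^{O(1)},\,2^{O(\log^2n)}\big).$$
*Consequently:*

1. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no algorithm runs in time $\mathrm{poly}(N/\eta)$, or even $2^{\mathrm{polylog}(N/\eta)}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is a $c>0$ such that no algorithm runs in time $N^{O(\exp(c\sqrt{\ln(1/\eta)}))}$.*

The hard instances have bounded parameters, so Theorem 1.3 checks any proposed solution in time $\mathrm{poly}(N/\eta)$. The limits $l_i,r_i$ can be removed if concave utilities are allowed (Corollary 4.6). We do not use the Exponential Time Hypothesis, which has been reported to be false (see [KKM26]). Part 2 needs only that some problem in NP cannot be solved in time $2^{n^c}$ for some $c>0$.

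The function of $\eta$ in part 2 is the right one.

**Theorem 1.6.** *There is a deterministic algorithm that, given a feasible instance of $\mathrm{OptAlloc}$ and $\eta\in(0,1/2]$, outputs a vector within the limits that has utility at least $\mathrm{OPT}$ and satisfies $\delta_{\vec\epsilon}(\epsilon_g)\le(1+\eta)\delta_g$. It runs in time*
$$\mathrm{poly}(N)\cdot\exp\big(\exp(O(\sqrt L))\big),\qquad L=\epsilon_g+\ln\frac1{\eta\delta_g}.$$
*The same holds for any utility $\sum_iU_i(\epsilon_i)$ in which the $U_i$ are nondecreasing rational piecewise linear functions.*

For a fixed budget, the two theorems match up to the constant multiplying $\sqrt{\log(1/\eta)}$. When $\eta=1/\mathrm{poly}(N)$, the algorithm takes time $2^{N^{o(1)}}$. So the problem is not NP-hard at that accuracy unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, which explains why our reduction takes quasi-polynomial time.

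The lower bound rests on a local description of the budget constraint (Theorem 3.3). After adding a short list of fixed parameters, the curvature of the constraint is given by the correlations between the steps of a random walk conditioned to return to the origin. A walk in $O(\log n)$ dimensions can encode a matching problem of size $n$ in these correlations, at precision $2^{-O(\log^2n)}$.

Two ingredients of the reduction come from earlier work. Cancelling unwanted moments with auxiliary elements is in the spirit of Gandikota, Ghazi, and Grigorescu [GGG18]. Forcing integrality with a concave penalty is standard in quadratic programming.

The algorithm follows the plan of [De18]: guess a few items, and run a dynamic program over moments of the rest. Moment matching and Fourier sparsity for sums of independent variables go back to [DP15, DKS16]. Our use of dissociated sets follows Chang [Cha02] and inverse Littlewood–Offord theory [TV09].

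**Practical Application.** A budgeting tool that uses optimal composition can check a user's allocation efficiently. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, it cannot always find a near-optimal allocation at a comparable cost. This is an asymptotic worst-case statement, and it leaves room for good heuristics on typical inputs. A tool that must never exceed its budget can run Theorem 1.6 with $\delta_g/(1+\eta)$ and match the optimum for that smaller budget.

## 2 Technical Preliminaries

The symbols $s_1,s_2,\dots$ always denote independent uniform signs. For a vector $\vec\epsilon$, put
$$Y=\sum_is_i\epsilon_i,\qquad C(\vec\epsilon)=\prod_i\cosh(\epsilon_i/2),\qquad p_b=\frac{e^b}{1+e^b}.$$
Dividing the numerator and denominator of $\delta_{\vec\epsilon}$ by $e^{\sum_i\epsilon_i/2}$ gives
$$\delta_{\vec\epsilon}(x)=\mathbb E\max\{e^{Y/2}-e^{x-Y/2},0\}\big/C(\vec\epsilon).$$
Since $Y$ is symmetric and $\mathbb Ee^{Y/2}=C(\vec\epsilon)$, we obtain
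$$\delta_{\vec\epsilon}(0)=\frac{\mathbb E|\sinh(Y/2)|}{C(\vec\epsilon)},\qquad 1-\delta_{\vec\epsilon}(x)=\frac{e^{x/2}\,\mathbb E\,e^{-|Y-x|/2}}{C(\vec\epsilon)}.\tag{1}$$

**Fact 2.1.**

1. *$\delta_{\vec\epsilon}(x)$ is nonincreasing and $1$-Lipschitz in $x$.*
2. *For $x\ge0$, it is nondecreasing and $e^x$-Lipschitz in each $\epsilon_i$.*
3. *It equals $0$ for $x\ge\sum_i\epsilon_i$, and $1-e^x$ for $x\le-\sum_i\epsilon_i$.*
4. *$\delta_{(b,\vec\epsilon)}(x)=p_b\,\delta_{\vec\epsilon}(x-b)+(1-p_b)\,\delta_{\vec\epsilon}(x+b)$.*

*Proof.* Let $\mu_0$ and $\mu_1$ be the product distributions on sign vectors in which coordinate $i$ is $+1$ with probability $p_{\epsilon_i}$ and $1-p_{\epsilon_i}$, respectively. Then
$$\delta_{\vec\epsilon}(x)=\max_A\big(\mu_0(A)-e^x\mu_1(A)\big)=\mathbb E_{\mu_0}\max\{1-e^{x-Y},0\}.$$
The second expression gives parts 1, 3 and 4. The first gives the Lipschitz bound in part 2, because $p_b$ is $\frac14$-Lipschitz in $b$. Monotonicity in $\epsilon_i$ follows from Theorem 1.2. ∎

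By part 1, every $\eta$-approximate solution satisfies
$$\delta_{\vec\epsilon}(\epsilon_g)\le e^\eta\delta_g+\eta\le\delta_g+2\eta.\tag{2}$$

We also use the mean central limit theorem, in the following special case.

**Fact 2.2** ([Gol10]). *If $v=\sum_i\epsilon_i^2$, $\mathcal N$ is a standard Gaussian, and $\psi$ is $1$-Lipschitz, then $|\mathbb E\psi(Y)-\mathbb E\psi(\sqrt v\,\mathcal N)|\le\max_i\epsilon_i$.*

## 3 Characterization of the Budget Constraint

This section computes the constraint $\delta_{\vec\epsilon}(0)\le\rho$ to second order near a specially padded vector. Section 4 transfers the result to an arbitrary budget.

**Definition 3.1.** For a power of two $Q\ge4$, the *padding list* is
$$1,2,4,\dots,Q/2,\quad Q+1,\ Q+1,\ Q+1,\quad 2Q,\quad 1 .$$
We write $B$ for the sum of its entries with independent uniform signs.

The entries add up to $6Q+3$, so $B$ is always odd. The list is chosen so that $B$ is flat near the origin except at four points.

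**Lemma 3.2.** *For odd $y$ with $|y|\le Q+1$, the quantity $32Q\Pr[B=y]$ is $9$ if $|y|=1$, $7$ if $|y|=3$, and $8$ otherwise. For every multiple $x$ of $4$ with $|x|\le Q$,*
$$\mathbb E|x+B|=\mathbb E|B|+\frac{x^2+1-\mathbf 1[x=0]}{8Q}.$$

*Proof.* Write $B=2J-(6Q+3)$, where $J$ is the sum of a random sublist. The generating function of $J$, multiplied by $32Q$, is
$$(1+\zeta)\,(1+\zeta+\dots+\zeta^{Q-1})\,(1+\zeta^{Q+1})^3(1+\zeta^{2Q}).$$
The last two factors multiply to
$$1+3\zeta^{Q+1}+\zeta^{2Q}+3\zeta^{2Q+2}+3\zeta^{3Q+1}+\zeta^{3Q+3}+3\zeta^{4Q+2}+\zeta^{5Q+3}.$$
Multiply this by $1+\dots+\zeta^{Q-1}$. The coefficients in degrees $2Q+2$ to $4Q$ all equal $4$, except that degrees $3Q,3Q+1,3Q+2$ have $3,6,3$. After multiplying by $1+\zeta$, the coefficients in degrees $2Q+3$ to $4Q$ all equal $8$, except that degrees $3Q,\dots,3Q+3$ have $7,9,9,7$. This proves the first statement for $|y|\le2Q-3$.

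The second statement is trivial at $x=0$. By symmetry we may assume $x\ge4$, and then
$$\mathbb E|x+B|-\mathbb E|B|=\sum_{0<y<x}2(x-y)\Pr[B=y]=\frac{8\cdot x^2/2+2(x-1)-2(x-3)}{32Q}=\frac{x^2+1}{8Q}.\qquad∎$$

Let $a_1,\dots,a_m$ be positive multiples of $4$, and let $X=\sum_is_ia_i$. Define the quadratic form
$$q(z)=\sum_{i\ne i'}z_iz_{i'}\Big(2a_ia_{i'}-\mathbb E\big[s_is_{i'}\mathbf 1[X=0]\big]\Big).\tag{3}$$
Fix a power of two $Q\ge\sum_ia_i$ and a small $h>0$. For $z\in\mathbb R^m$, let $\vec\epsilon(z)$ consist of the numbers $2h(a_i+hz_i)$, followed by $2h$ times each entry of the padding list. Finally, set
$$G_\rho(z)=C(\vec\epsilon(z))\cdot\big(\delta_{\vec\epsilon(z)}(0)-\rho\big).$$
The constraint $\delta_{\vec\epsilon(z)}(0)\le\rho$ is equivalent to $G_\rho(z)\le0$.

**Theorem 3.3.** *Suppose that $hQ^2$ is smaller than a suitable absolute constant. Suppose also that $|\rho-\delta_{\vec\epsilon(z^\circ)}(0)|\le h^2$ for some $z^\circ$ with $\|z^\circ\|_1\le Q$. Then for all $z$ with $\|z\|_1\le Q$,*
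$$G_\rho(z)=G_\rho(0)+\langle g,z\rangle+\frac{h^5}{16Q}\,q(z)+O(h^6Q^3),$$
*where, with $W=X+B$,*
$$g_i=h^2\Big(\mathbb E\big[s_i\,\mathrm{sgn}(W)\cosh(hW)\big]-\rho\,C(\vec\epsilon(0))\tanh(ha_i)\Big).\tag{4}$$
*Moreover, $h^2/(8Q)\le g_i\le2h^2$ for every $i$.*

*Proof.* Put $Z=\sum_is_iz_i$, so that $Y/2=h(W+hZ)$. The integer $W$ is odd, $|W|\le8Q$, and $|hZ|<1$. Hence $W+hZ$ has the same sign as $W$, and (1) gives
$$G_\rho(z)=\mathbb E\sinh\big(h|W|+h^2Z\,\mathrm{sgn}W\big)-\rho\,C(\vec\epsilon(z)).$$
We expand the two terms separately.

By Taylor's theorem, the first term equals
$$\mathbb E\sinh(h|W|)+h^2\,\mathbb E[Z\,\mathrm{sgn}(W)\cosh(hW)]+\frac{h^5}2\,\mathbb E[Z^2|W|]+O(h^6Q^3+h^7Q^5).$$
Apply Lemma 3.2 conditionally on $X$. Since $\mathbb E[s_is_{i'}X^2]=2a_ia_{i'}$ for $i\ne i'$, we get
$$\mathbb E[Z^2|W|]=\|z\|_2^2\;\mathbb E|W|+\frac{q(z)}{8Q}.$$

For the second term,
$$\frac{C(\vec\epsilon(z))}{C(\vec\epsilon(0))}=\prod_i\big(\cosh(h^2z_i)+\tanh(ha_i)\sinh(h^2z_i)\big)=1+h^2\sum_iz_i\tanh(ha_i)+\frac{h^4}2\|z\|_2^2+O(h^6Q^4).$$
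Fact 2.1(2) gives $|\rho-\delta_{\vec\epsilon(0)}(0)|\le3h^2Q$. Also $C(\vec\epsilon(0))=1+O(h^2Q^2)$. Using (1) again,
$$\rho\,C(\vec\epsilon(0))=h\,\mathbb E|W|+O(h^2Q)=O(hQ).$$
So the quadratic part of $\rho\,C(\vec\epsilon(z))$ is $\frac{h^5}2\|z\|_2^2\,\mathbb E|W|+O(h^6Q^3)$, and its remainder is $O(h^7Q^5)$. On subtracting, the terms in $\|z\|_2^2$ cancel. As $h^7Q^5\le h^6Q^3$, the expansion follows.

Finally, $g_i/h^2=\mathbb E[s_i\,\mathrm{sgn}W]+O(h^2Q^2)$. With $W'=W-s_ia_i$, Lemma 3.2 gives
$$1\ge\mathbb E[s_i\,\mathrm{sgn}W]=\Pr[|W'|<a_i]\ge\Pr[W'=1]\ge\frac7{32Q}.$$
This yields the bounds on $g_i$. ∎

If the utility is chosen proportional to $g$, the linear term gives the optimizer no guidance. A good allocation must then make $q$ small.

## 4 Hardness of OptAlloc

**Definition 4.1.** An instance of 3DM consists of three disjoint sets of $n$ elements and a family of triples, each containing one element from each set. The question is whether there is a *perfect matching*, that is, a subfamily covering every element exactly once.

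3DM is NP-complete [Kar72]. We prove Theorem 1.5 through the reductions
$$\text{3DM}\ \le\ \text{minimizing }q\text{ over a box}\ \le\ \mathrm{OptAlloc}.$$
We assume throughout that $n$ is sufficiently large.

**Lemma 4.2.** *From an instance of 3DM, one can compute in polynomial time positive multiples $a_1,\dots,a_m$ of $4$, a box $\mathcal B\subseteq\mathbb R^m$, and a number $\gamma\in(0,1)$ with the following properties.*

1. *Both $m$ and $\max_{z\in\mathcal B}\|z\|_1$ are $n^{O(1)}$. Both $\max_ia_i$ and $1/\gamma$ are $2^{O(\log^2n)}$.*
2. *If the instance has a perfect matching, then $\mathcal B$ has a vertex $z^*$ such that a perfect matching can be read off in polynomial time from any $z\in\mathcal B$ with $q(z)\le q(z^*)+\gamma$.*

*Proof.* Let $D$ be an odd integer with $n\le2^D\le4n$, and let $d=6D$. Split $[d]$ into three blocks of size $2D$, one for each of the three sets. Assign to every element $e$ its own $D$-subset $T_e$ of the corresponding block. This is possible because $\binom{2D}D\ge2^D$.

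For a triple $t$, let $u_t=\bigcup_{e\in t}T_e$. Then $T_e\subseteq u_t$ if and only if $e\in t$. Let $\deg(e)$ be the number of triples containing $e$.

Set $\tau=2^{-c_0d}$, where $c_0$ is a large integer constant. No constant hidden in an $O(d)$ in the three claims below depends on $c_0$.

Each coordinate $i$ of $z$, which we call a *slot*, has a nonempty *label* $u_i\subseteq[d]$ and ranges over an interval. The box $\mathcal B$ is the product of these intervals. There are five kinds of slots.

| Kind | Number of slots | Label | Interval |
|---|---|---|---|
| Triple | one for each triple $t$ | $u_t$ | $[-1,1]$ |
| Element | one for each element $e$ | $T_e$ | $\{\deg(e)-2\}$ |
| Twin | one for each triple or element slot | the same as that slot | $\{0\}$ |
| Filler | $2^{d+1}$ for each $v\subseteq[d]$ with $1\le\lvert v\rvert\le D$ that is not a $T_e$ | $v$ | $[-\frac12,\frac12]$ |
| Ballast | $2\tau^{-2}$ for each $j\in[d]$ | $\{j\}$ | $\{0\}$ |

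Put $K=2^{3d}$. There are at most $K$ non-ballast slots, and $\|z\|_1\le K$ on $\mathcal B$. Every label occurs an even number of times among the non-ballast slots, and also among all slots. With $m$ the total number of slots, define
$$a_i=4\sum_{j\in u_i}(m+1)^{j-1},\qquad\gamma=(D!)^2\,\tau^{d+2D+2}.$$
We have $m=2^{O(c_0d)}$ and $\tau^{2d}\le\gamma\le\tau^d$. This gives part 1.

To prove part 2, we first rewrite $q$. Identify labels with vectors in $\{0,1\}^d$, and let $V=\sum_is_iu_i\in\mathbb Z^d$. The entries of $V$ are at most $m$ in absolute value, so $X=0$ if and only if $V=0$. Define
$$\phi(\theta)=\prod_i\cos\langle u_i,\theta\rangle .$$
This function is nonnegative, because labels occur an even number of times. For $i\ne i'$,
$$\mathbb E\big[s_is_{i'}e^{\sqrt{-1}\langle V,\theta\rangle}\big]=-\phi(\theta)\tan\langle u_i,\theta\rangle\tan\langle u_{i'},\theta\rangle .$$
The right side has period $\pi$ in each coordinate. By Fourier inversion, $-\mathbb E[s_is_{i'}\mathbf 1[X=0]]$ equals
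$$\Gamma_{ii'}:=\pi^{-d}\int_{[-\pi/2,\pi/2]^d}\phi(\theta)\tan\langle u_i,\theta\rangle\tan\langle u_{i'},\theta\rangle\,d\theta .$$
Define $\Gamma_{ii}$ by the same integral. It lies in $[0,1]$, since $\phi\le\cos^2\langle u_i,\theta\rangle$. Put
$$F_z(\theta)=\sum_iz_i\tan\langle u_i,\theta\rangle,\qquad \Gamma(z)=\pi^{-d}\int_{[-\pi/2,\pi/2]^d}\phi\,F_z^2\,d\theta .$$
Let $\kappa_i=2a_i^2+\Gamma_{ii}\ge1$, and let $\omega_i$ be the largest absolute value in the interval of slot $i$. By (3),
$$\mathcal E(z):=q(z)+\sum_i\kappa_i\omega_i^2=2\langle a,z\rangle^2+\Gamma(z)+\sum_i\kappa_i(\omega_i^2-z_i^2).\tag{5}$$
Every term on the right is nonnegative on $\mathcal B$. The last sum vanishes at the vertices.

The term $\Gamma(z)$ measures the *moments*
$$M_S(z)=\sum_{i:\,u_i\supseteq S}z_i\qquad(S\subseteq[d]).$$
In particular,
$$M_{T_e}(z)=\sum_{t\ni e}z_t+\deg(e)-2.\tag{6}$$

**Claim 4.3.** *If there is a perfect matching, then some vertex $z^*$ of $\mathcal B$ has $M_S(z^*)=0$ for all $S$ with $1\le|S|\le D$.*

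*Proof of Claim.* Set $z_t^*=1$ for the triples in the matching, and $z_t^*=-1$ for the others. For $1\le|v|\le D$, define the integer
$$f(v)=-\sum_tz_t^*\sum_{\substack{v\subseteq T\subseteq u_t\\|T|\le D}}(-1)^{|T|-|v|}.$$
Then $|f(v)|\le n^32^{3D}\le2^d$. So the fillers with label $v$ can be set to $\pm\frac12$ with total $f(v)$. For $v=T_e$ we have $f(v)=-\sum_{t\ni e}z^*_t=\deg(e)-2$, which is the value of the element slot.

The sum of $(-1)^{|T|-|v|}$ over $S\subseteq v\subseteq T$ is $\mathbf 1[T=S]$. Hence
$$\sum_{v\supseteq S,\ |v|\le D}f(v)=-\sum_{t:\,u_t\supseteq S}z_t^*,$$
which says that $M_S(z^*)=0$. ∎

The next two claims use the expansion $\tan y=\sum_{\nu\text{ odd}}t_\nu y^\nu$. Its coefficients satisfy
$$t_\nu=2(2/\pi)^{\nu+1}\sum_{j\text{ odd}}j^{-\nu-1}\ge2^{-\nu},\qquad \sum_\nu t_\nu=\tan1<2 .$$
Let $R(y)$ be $\tan y$ minus its Taylor polynomial of degree $D$. Then $|R(y)|\le2|y|^{D+2}$ for $|y|\le1$. For $|y|>1$ we have $|R(y)\cos y|\le1+2|y|^D$. So $|R(y)\cos y|\le3|y|^{D+2}$ for all $y$.

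Write $\phi=\phi_0\prod_j(\cos\theta_j)^{2/\tau^2}$, where $\phi_0$ is the product over the non-ballast slots.

**Claim 4.4.** *The vertex $z^*$ satisfies $\mathcal E(z^*)\le2^{O(d)}(D!)^2\tau^{d+2D+4}$.*

*Proof of Claim.* The moments $M_{\{j\}}(z^*)$ vanish, so $\langle a,z^*\rangle=0$. Thus $\mathcal E(z^*)=\Gamma(z^*)$.

For $1\le\nu\le D$,
$$\sum_iz_i^*\langle u_i,\theta\rangle^\nu=\sum_{j_1,\dots,j_\nu}\theta_{j_1}\cdots\theta_{j_\nu}\,M_{\{j_1,\dots,j_\nu\}}(z^*)=0 .$$
Therefore $F_{z^*}(\theta)=\sum_iz_i^*R(\langle u_i,\theta\rangle)$. Only non-ballast slots contribute, and each of them satisfies $\sqrt{\phi_0}\le|\cos\langle u_i,\theta\rangle|$. Since $\cos y\le e^{-y^2/2}$ on $[-\pi/2,\pi/2]$,
$$\phi\,F_{z^*}^2\le9K^2\,\|\theta\|_1^{2D+4}\,e^{-\|\theta\|_2^2/\tau^2}.$$
Substitute $\theta=\tau y$. We have $\|y\|_1^{2D+4}\le(2D+4)!\,e^{\|y\|_1}$ and $\int_{\mathbb R}e^{|x|-x^2}dx<5$. This gives
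$$\Gamma(z^*)\le9K^2\,5^d\,(2D+4)!\;\tau^{d+2D+4}.$$
Finally, $(2D+4)!\le2^{O(d)}(D!)^2$. ∎

**Claim 4.5.** *For large enough $c_0$, if $z\in\mathcal B$ and $|M_{T_e}(z)|\ge\frac12$ for some $e$, then $\Gamma(z)\ge2^{-O(d)}(D!)^2\tau^{d+2D}$.*

*Proof of Claim.* Let $T=T_e$, and fix $\theta\in[\tau,2\tau]^d$. Let $\sigma\theta$ be obtained from $\theta$ by multiplying the coordinates by independent uniform signs $\sigma_j$. For a label $u$,
$$\mathbb E_\sigma\Big[\langle u,\sigma\theta\rangle^\nu\prod_{j\in T}\sigma_j\Big]=\begin{cases}0&\text{if }\nu<D,\\ D!\,\mathbf 1[T\subseteq u]\prod_{j\in T}\theta_j&\text{if }\nu=D.\end{cases}$$
Since $\|\theta\|_1\le2d\tau\le1$, it follows that
$$\big(\mathbb E_\sigma F_z(\sigma\theta)^2\big)^{1/2}\ge\Big|\mathbb E_\sigma\Big[F_z(\sigma\theta)\prod_{j\in T}\sigma_j\Big]\Big|\ge2^{-D-1}D!\,\tau^D-2K(2d\tau)^{D+2}.$$
We have $(2d)^D=(12D)^D\le(12e)^DD!$, so the subtracted term is at most $2^{O(d)}D!\,\tau^{D+2}$. For large $c_0$, the right side is therefore at least $2^{-D-2}D!\,\tau^D$.

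Using $\cos y\ge e^{-y^2}$ for $|y|\le1$, we also get
$$\phi(\sigma\theta)\ge\exp\big(-8d-K(2d\tau)^2\big)\ge e^{-8d-1}.$$
The points $\sigma\theta$ fill a region of volume $(2\tau)^d$. Integrating over this region proves the claim. ∎

The bounds in Claims 4.4 and 4.5 are $2^{O(d)}\tau^2\gamma$ and $2^{-O(d)}\tau^{-2}\gamma$. Choose $c_0$ so that the first is at most $\gamma$ and the second exceeds $2\gamma$.

Now suppose that $z\in\mathcal B$ and $q(z)\le q(z^*)+\gamma$. Then $\mathcal E(z)\le2\gamma$. By (5) and Claim 4.5, $|M_{T_e}(z)|<\frac12$ for every element $e$. Also by (5), $1-|z_t|\le2\gamma$ for every triple $t$.

Select the triples with $z_t>0$, and let $n_e$ be the number of selected triples containing $e$. Replacing each $z_t$ by its sign turns (6) into $2(n_e-1)$. This changes its value by at most $2\gamma n^2<\frac12$. Hence $n_e=1$ for all $e$, and the selected triples form a perfect matching. ∎

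We can now combine Lemma 4.2 with Theorem 3.3.

*Proof of Theorem 1.5.* Constants in this proof may depend on $\epsilon_g$ and $\delta_g$. Given an instance of 3DM, compute $a$, $\mathcal B$ and $\gamma$ from Lemma 4.2. Let $Q$ be the least power of two that is at least both $\sum_ia_i$ and $\max_{\mathcal B}\|z\|_1$. Let $h$ be the largest power of $\frac12$ with $h\le\gamma Q^{-6}$, and set $\eta=h^7$. Then $Q$ and $1/\eta$ are $2^{O(\log^2n)}$. For $z\in\mathcal B$, the entries of $\vec\epsilon(z)$ sum to at most $18hQ=o(1)$.

To meet the prescribed budget, we add two statistics with parameters $\epsilon_g+b$ and $b$. Call the resulting vector $\vec\epsilon(b,z)$. Suppose that $b$ is at least a positive constant. Applying Fact 2.1(4) twice evaluates $\delta_{\vec\epsilon(z)}$ at $-2b$, $0$, $2\epsilon_g$ and $2\epsilon_g+2b$. By Fact 2.1(3),
$$\delta_{\vec\epsilon(b,z)}(\epsilon_g)=\alpha(b)+\beta(b)\,\delta_{\vec\epsilon(z)}(0),\tag{7}$$
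where
$$\alpha(b)=p_{\epsilon_g+b}\,p_b\,(1-e^{-2b}),\qquad\beta(b)=p_{\epsilon_g+b}\,(1-p_b).$$
Thus $\vec\epsilon(b,z)$ meets the budget if and only if
$$\delta_{\vec\epsilon(z)}(0)\le\rho(b):=\frac{\delta_g-\alpha(b)}{\beta(b)}.$$
Since $\alpha(0)=0$ and $\alpha(b)\to1$ as $b\to\infty$, there are dyadic constants $0<b_0<b_1$ with $\rho(b_0)>0>\rho(b_1)$. On $[b_0,b_1]$, the function $\rho$ is Lipschitz and $\beta$ is bounded away from zero.

For each multiple $b$ of $\eta$ in $[b_0,b_1]$, the reduction does the following.

1. It computes the vector $g$ in (4) for $\rho=\rho(b)$, and rounds each $\max\{g_i,0\}$ to a nonnegative multiple $w_i$ of $\eta$, with error at most $\eta$. This takes time $\mathrm{poly}(Q)$, by tabulating the distribution of $W-s_ia_i$.
2. It forms the instance of $\mathrm{OptAlloc}$ whose limits allow exactly the vectors $\vec\epsilon(b,z)$ with $z\in\mathcal B$. Slot $i$ has weight $w_i$, and all other statistics have weight $0$. The instance has length $n^{O(1)}$.
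3. It runs the assumed algorithm with accuracy $\eta$, stopping it at its time bound. If the output is $\vec\epsilon(b,z)$ with $z\in\mathcal B$, it tries to read off a perfect matching from $z$.

The reduction accepts only when it has verified a perfect matching. It makes $O(1/\eta)$ calls, so its running time is as stated. It remains to show that it accepts when a perfect matching exists.

Let $z^*$ be the vertex from Lemma 4.2. We have $0\le\delta_{\vec\epsilon(z^*)}(0)=O(hQ)<\rho(b_0)$. So some $b$ on the grid satisfies
$$0\le\rho(b)-\delta_{\vec\epsilon(z^*)}(0)=O(\eta).$$
Fix this $b$, and write $\rho=\rho(b)$. The vector $\vec\epsilon(b,z^*)$ is feasible, and Theorem 3.3 applies with $z^\circ=z^*$. In particular $g$ is positive, so $|w_i-g_i|\le\eta$. Let $\vec\epsilon(b,z)$ be the algorithm's output.

By (2) and (7), $\delta_{\vec\epsilon(z)}(0)\le\rho+O(\eta)$. Since $C(\vec\epsilon(\cdot))\le2$ on $\mathcal B$,
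$$G_\rho(z)-G_\rho(z^*)\le O(\eta).$$
The utility of $\vec\epsilon(b,z)$ is $2h\langle w,a\rangle+2h^2\langle w,z\rangle$, which is $O(h^3Q)$ throughout $\mathcal B$. The utility guarantee therefore gives $\langle w,z-z^*\rangle\ge-O(\eta hQ)$. Hence
$$\langle g,z-z^*\rangle\ge-O(\eta Q).$$
Substituting these two inequalities into Theorem 3.3 yields
$$\frac{h^5}{16Q}\big(q(z)-q(z^*)\big)\le O(\eta Q+h^6Q^3)=O(h^6Q^3).$$
So $q(z)-q(z^*)\le O(hQ^4)\le\gamma$, and step 3 finds a perfect matching.

For the first consequence, $T=2^{\mathrm{polylog}(N/\eta)}$ puts 3DM in QP. For the second, note that $\exp(c\sqrt{\ln(1/\eta)})=n^{O(c)}$, with an implied constant that does not depend on $c$. If an algorithm as in part 2 existed for every $c>0$, then 3DM would be in SUBEXP. Both classes are closed under polynomial-time reductions. ∎

**Corollary 4.6.** *Theorem 1.5 also holds for each of the following variants.*

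1. *Every $\epsilon_i$ must be one of two given values.*
2. *There are no limits other than $\epsilon_i\ge0$, and the utility is $\sum_iU_i(\epsilon_i)$. Each $U_i$ is concave, nondecreasing and piecewise linear with at most three pieces, and $U_i(0)=0$.*

*Proof.* The first part holds because $z^*$ is a vertex of $\mathcal B$.

For the second, consider the instance used in the analysis above. It satisfies $r_i\le2l_i$ and $\sum_il_i=O(1)$. Put $\bar w=\sum_iw_ir_i$, so that $0<\bar w\le2\,\mathrm{OPT}$. Define
$$U_i(y)=w_i\min\{y,r_i\}+\bar w\,\eta^{-2}\min\{y,l_i\}.$$
An $\eta^4$-approximate solution $\vec y$ for these utilities satisfies
$$\sum_iw_i\min\{y_i,r_i\}-\bar w\,\eta^{-2}\sum_i\max\{l_i-y_i,0\}\ge\big(1-O(\eta^2)\big)\mathrm{OPT}.$$
The first sum is at most $\bar w$, so $\sum_i\max\{l_i-y_i,0\}=O(\eta^2)$.

Move each $y_i$ to the nearest point of $[l_i,r_i]$. The new vector has linear utility at least $(1-O(\eta^2))\mathrm{OPT}$. By (2) and Fact 2.1(2), its value of $\delta$ at $\epsilon_g$ is at most $\delta_g+O(\eta^2)$. It is therefore an $\eta$-approximate solution of the original instance. ∎

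## 5 Approximation of OptAlloc

We prove Theorem 1.6 from two lemmas about signed sums of integers. Fix an integer $\lambda\ge3$, and set
$$P=2^{\lambda^2},\qquad \Theta=\Big\{\frac j{P^2+1}:0\le j\le P^2\Big\}.$$
Let $\mathrm{res}(y)\in(-\frac12,\frac12]$ be the residue of $y$ modulo $1$. For a multiset $H$ of integers from $[P]$, define
$$\Theta_H=\Big\{\theta\in\Theta:\sum_{y\in H}\mathrm{res}(y\theta)^2\le\lambda^2\Big\},\qquad\Lambda_H=\big\{a\in[P]:|\mathrm{res}(a\theta)|\le4^{-\lambda}\ \ \forall\theta\in\Theta_H\big\}.$$
The set $\Theta_H$ contains the frequencies that survive the random signed sum of $H$. The set $\Lambda_H$ contains the integers whose phase is small at all of those frequencies.

**Lemma 5.1.** *Every multiset $A$ of at most $P$ integers from $[P]$ has a sub-multiset $H$ with $|H|\le4\lambda^62^{4\lambda}$ such that every member of $A\setminus H$ lies in $\Lambda_H$.*

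**Lemma 5.2.** *Given $H$, one can compute in time $P^{O(1)}$ a map $f_H:\Lambda_H\to\mathbb Z^J$, with $J\le2^{5\lambda}$ and entries of absolute value at most $P^{6\lambda}$, that has the following property. Let $A$ and $A'$ be multisets from $\Lambda_H$, each of size at most $P-|H|$, with $\sum_{a\in A}f_H(a)=\sum_{a\in A'}f_H(a)$. Then $|A|=|A'|$, and the random signed sums of $H\cup A$ and $H\cup A'$ are within total variation distance $3/P$.*

So once $H$ is known, the remaining integers matter only through $2^{O(\sqrt{\log P})}$ additive quantities. A dynamic program can keep track of these.

*Proof of Lemma 5.1.* Remove from $A$ a maximal sub-multiset whose subset sums are all distinct, and call it a *layer*. Repeat until $r=2\lambda^42^{4\lambda}$ layers have been removed or nothing is left. Let $H$ be the union of the layers.

The subset sums of a layer are integers in $[0,P^2]$, so a layer has at most $2\lambda^2$ members. This gives the bound on $|H|$.

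Let $a\in A\setminus H$ and $\theta\in\Theta_H$. By maximality, $a$ is a $\{-1,0,1\}$-combination of the members of each layer. Some layer satisfies $\sum_y\mathrm{res}(y\theta)^2\le\lambda^2/r$. Summing over that layer and applying Cauchy–Schwarz,
$$|\mathrm{res}(a\theta)|\le\sum_y|\mathrm{res}(y\theta)|\le\sqrt{2\lambda^4/r}=4^{-\lambda}.\qquad∎$$

*Proof of Lemma 5.2.* For $\theta\in\Theta_H$, let $v(\theta)=(\mathrm{res}(a\theta))_{a\in\Lambda_H}$. We first show that these vectors span a space of dimension at most $2\lambda$.

Take any $\theta_1,\dots,\theta_{2\lambda+1}\in\Theta_H$. There are $2^{\lambda(2\lambda+1)}>|\Theta|$ combinations of them with coefficients in $\{0,\dots,2^\lambda-1\}$, so two combinations agree modulo $1$. Their difference is a nonzero integer vector $t$ with $|t_j|<2^\lambda$ and $\sum_jt_j\theta_j\in\mathbb Z$. The vector $\sum_jt_jv(\theta_j)$ then has integer entries of absolute value at most $(2\lambda+1)2^{-\lambda}<1$. It is zero, which proves the dimension bound.

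Choose a basis $v(\theta_1),v(\theta_2),\dots$ of the span. Let $f_H(a)$ list $a$ itself and all monomials of degree at most $3\lambda$, including the constant one, in the integers $(P^2+1)\,\mathrm{res}(a\theta_j)$. This list has at most $\binom{5\lambda}{2\lambda}+1\le2^{5\lambda}$ entries.

Now suppose that $A$ and $A'$ have the same sum of $f_H$. Then they have the same size and the same total. For each $\theta\in\Theta_H$, the number $\mathrm{res}(a\theta)$ is a linear combination of the numbers $\mathrm{res}(a\theta_j)$, with coefficients independent of $a$. So $A$ and $A'$ also have the same power sums $\sum_a\mathrm{res}(a\theta)^\nu$ for $\nu\le3\lambda$.

A signed sum equals twice a subset sum minus the total, so it suffices to compare the random subset sums. These lie in $\{0,\dots,P^2\}$. The Fourier coefficient of such a sum at $\theta$ is
$$\prod_a\frac{1+e^{2\pi\sqrt{-1}\,a\theta}}2=\prod_ae^{\pi\sqrt{-1}\,\mathrm{res}(a\theta)}\cos\big(\pi\,\mathrm{res}(a\theta)\big).$$

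**Case 1:** $\theta\notin\Theta_H$. The factors from $H$ alone have modulus at most $e^{-\pi^2\lambda^2/2}\le P^{-2}$. So the two coefficients differ by at most $2P^{-2}$.

**Case 2:** $\theta\in\Theta_H$. The phases contributed by $A$ and $A'$ agree. The Taylor coefficients of $-\ln\cos y$ are nonnegative and sum to less than $1$. Hence the sums of $\ln\cos(\pi\,\mathrm{res}(a\theta))$ over $A$ and over $A'$ differ by at most
$$2P(\pi4^{-\lambda})^{3\lambda}\le2P^{-2}.$$
Both sums are nonpositive, so the two coefficients again differ by at most $2P^{-2}$.

By Parseval's identity and Cauchy–Schwarz, the $\ell_1$ distance between the two distributions is at most $2P^{-2}\sqrt{P^2+1}\le3/P$. ∎

*Proof of Theorem 1.6.* Let $\gamma$ be the reciprocal of an integer between $c_1e^L$ and $2c_1e^L$, where $c_1$ is a large absolute constant. Let $\lambda\ge3$ be the least integer with $P\ge\gamma^{-5}$. Then $\lambda=O(\sqrt L)$.

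We first discretize. By Fact 2.1(2), every feasible vector satisfies
$$\frac{e^{\epsilon_i}-e^{\epsilon_g}}{1+e^{\epsilon_i}}\le\delta_g\le\frac12,$$
and hence $\epsilon_i\le\epsilon_g+2$. Replace each $r_i$ by $\min\{r_i,\epsilon_g+2\}$. The *options* for statistic $i$ are $l_i$, $r_i$, and the multiples of $\gamma/k$ between them. Round an optimal vector up to a vector of options $\vec\epsilon^{\,\circ}$. Its utility is at least $\mathrm{OPT}$, and
$$\delta_{\vec\epsilon^{\,\circ}}(\epsilon_g)\le\delta_g+\gamma e^{\epsilon_g}\le\tfrac34 .$$

Call an option *large* if it exceeds $\gamma$, and *small* otherwise. The *type* of a large option $\epsilon$ is $\lceil\epsilon/\gamma^4\rceil$, which lies in $[P]$. By (1), $C(\vec\epsilon^{\,\circ})\le4e^{\epsilon_g/2}$. Each large entry contributes at least $\gamma^2/9$ to $\ln C$. So $\vec\epsilon^{\,\circ}$ has at most $\gamma^{-3}$ large entries.

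The algorithm tries every multiset $H$ from $[P]$ whose size is within the bound of Lemma 5.1. For each $H$, it processes the statistics in order and chooses an option for each. A large option must either use up an unused member of $H$ equal to its type, or be declared *light*. The latter is permitted only if its type lies in $\Lambda_H$. At most $\gamma^{-3}$ large options may be chosen in total.

The *record* of a partial allocation consists of four items:

1. the sub-multiset of $H$ used so far;
2. the sum of $f_H$ over the types of the light choices;
3. the sum of $\ln\cosh(\epsilon_i/2)$ over all choices, with each term rounded to a multiple of $\gamma/k$ with error at most $\gamma/k$;
4. the sum of $\epsilon_i^2$ over the small choices, with each term rounded down to a multiple of $\gamma^2/k$.

The record determines which continuations are allowed. After each step, the algorithm keeps one partial allocation of greatest utility for each record.

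At the end, it estimates $\delta_{\vec\epsilon}(\epsilon_g)$ for every surviving allocation to within $\eta\delta_g/4$. This takes time $\mathrm{poly}(N/\gamma)$: as in [MV16], round the parameters to multiples of $\gamma/k$ and tabulate the distribution of $Y$. Over all $H$, the algorithm outputs the survivor of greatest utility among those whose estimate is at most $(1+\eta/2)\delta_g$.

There are $P^{2^{O(\lambda)}}$ choices of $H$, and $\mathrm{poly}(k)\cdot P^{2^{O(\lambda)}}$ records for each. This gives the stated running time. The output clearly satisfies $\delta_{\vec\epsilon}(\epsilon_g)\le(1+\eta)\delta_g$. It remains to find a survivor that passes the test and has utility at least $\mathrm{OPT}$.

Take the multiset $H$ that Lemma 5.1 provides for the types of the large entries of $\vec\epsilon^{\,\circ}$. Then $\vec\epsilon^{\,\circ}$ is an allowed sequence of choices that uses all of $H$. Some survivor $\vec\epsilon$ has the same record and at least the same utility. We compare the two vectors using the second formula in (1).

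The function $y\mapsto e^{-|y-\epsilon_g|/2}$ is bounded by $1$ and is $1$-Lipschitz. For either vector, replacing each large entry by $\gamma^4$ times its type moves $Y$ by at most $\gamma$. After this replacement, Lemma 5.2 shows that the large parts of the two sums are within total variation distance $3/P$.

By Fact 2.2, each small part can be replaced by a Gaussian at a cost of $\gamma$. By item 4, the two standard deviations differ by at most $\gamma$. By item 3, the two values of $1/C$ differ by at most $2\gamma$. Altogether,
$$\big|\delta_{\vec\epsilon}(\epsilon_g)-\delta_{\vec\epsilon^{\,\circ}}(\epsilon_g)\big|=O(\gamma e^{\epsilon_g}).$$
For large enough $c_1$, we get $\delta_{\vec\epsilon}(\epsilon_g)\le(1+\eta/4)\delta_g$. So $\vec\epsilon$ passes the test.

The argument used only that the utility is a sum of nondecreasing, efficiently computable functions of the $\epsilon_i$. This proves the last sentence of the theorem. ∎
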